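# When One Jump Sequence Suffices: Moment Matching for Clocked Linear Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when two linear hybrid systems with the same moment on one sequence of jump times must have the same moment on other sequences. The systems have constant coefficients and invertible jump maps. On each sequence considered, they are exponentially stable and the signal generator is bounded. For jumps on the ticks of a clock, we characterise by finite automata the sequences from which matching transfers to all sequences of that clock, for systems of every order. We then prove that any sequence with dwell times bounded above and below acquires this property when rounded to a clock, for all but countably many clock periods below the minimum dwell time. In the absence of aliasing, matching also transfers to sequences off the clock. For jumps of period $T$ rounded to a clock of period $h<T$, with $T/h$ irrational, matching on $q_{6N}$ consecutive flow intervals suffices. Here $q_i$ are the continued fraction denominators of $T/h$, and $N$ is the total order of the two systems and the generator. For a fixed generator order, the index $6N$ is optimal up to a constant factor.

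## 1. Introduction

*Hybrid systems* alternate between continuous flows and instantaneous jumps [2]. Their response depends on the input and also on when the jumps occur. In a digital implementation, a jump is executed at a tick of a clock close to its nominal time.

Moment matching constructs models that reproduce the steady-state response of a system to a signal generator [3]. Hybrid versions were introduced in [4, 5], and Niu, Scarciotti and Astolfi [1] have developed the theory for aperiodic jumps and for both the direct and the swapped interconnection. Their moment is attached to a generator *and to a time domain*, and their models contain it as a time-varying coefficient. A model with constant coefficients, in contrast, may be validated on one jump sequence and then used on another. This raises the question of what matching on one time domain guarantees on the others.

The closest work in systems theory concerns persistence of excitation. Petreczky and Bako [6] identify the input-output map of a stable switched system from one experiment. Their sufficient condition requires a noise-like input and a switching signal in which every finite word has positive frequency. For analytic systems, the sufficiency of generic experiments is studied in [7, 8]. These results do not decide whether a prescribed sequence of low complexity is informative. In symbolic dynamics, Sturmian words are known to generate minimal extensions by finite groups, see [9] and references therein. This gives the combinatorial part of Theorem 2 below when the nominal jumps are periodic.

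This paper studies stable systems with constant coefficients and invertible jump maps, and makes three contributions. First, we characterise the clocked domains from which matching transfers to all admissible domains of the same clock (Theorem 1). Periodic domains fail, as do the Thue–Morse domain and some random ones. Second, we show that rounding *any* domain with dwell-time bounds produces such a domain, for all but countably many sufficiently small clock periods (Theorem 2). Third, for rounded periodic jumps, we determine how long the moments must be compared (Theorem 4). The answer is a continued fraction denominator whose index grows linearly with the order.

Several ideas are borrowed: reduction to finite fields from Mal'cev [10], the completion of automata from Stallings [11], the analysis of circle extensions from Furstenberg [12], and the use of the shortest coding interval from Boshernitzan [13]. Our lower bound rests on an infinite two-generator group in which primitive words have order four. Such groups are studied in [14] and are related to the quaternion origami [15].

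Section 2 recalls hybrid moments and states the problems. Section 3 gives the characterisation, Section 4 treats rounding, and Section 5 covers the swapped interconnection. Section 6 is devoted to periodic nominal jumps, Section 7 revisits the example of [1], and Section 8 concludes.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$ and $\Pi_j=\Pi(t_j,j)$. The group generated by $D$ and $E$ is $\langle D,E\rangle$. A *word* is a finite, possibly empty, sequence of positive integers. For $w=k_1\cdots k_\ell$ we set $w(D,E)=DE^{k_\ell}\cdots DE^{k_1}$. A non-empty compact invariant set is *minimal* if every orbit in it is dense in it.

## 2. Preliminaries and problem formulation

### 2.1. Review of Hybrid Moments

A time domain is a set $\mathcal H=\bigcup_{j\in\mathbb Z}[t_j,t_{j+1}]\times\{j\}$, which we identify with its sequence of gaps $\delta_j=t_{j+1}-t_j$. On $\mathcal H$ consider the system

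$$\dot x=A_cx+B_cu_c,\qquad x^+=A_dx+B_du_d,\qquad y=Cx,\tag{1}$$

of order $n$, driven by the generator

$$\dot\omega=S\omega,\qquad \omega^+=J\omega,\qquad u_c=L_c\omega,\qquad u_d=L_d\omega,\tag{2}$$

of order $\nu$. The following assumptions hold throughout.

**Assumption 1.** Each domain has constants with $0<\underline\delta\le\delta_j\le\bar\delta<\infty$ for all $j$.

**Assumption 2.** All systems, models included, have constant real matrices and an invertible jump matrix $A_d$. Moreover, $J$ is invertible and $L_d\neq0$.

Let $\Phi(j,i)$ and $\Lambda(j,i)$ be the transition matrices of (1) and (2) from $(t_i,i)$ to $(t_j,j)$. A domain is *admissible* if the trajectories of (2) are bounded on it and $\|\Phi(j,i)\|\le c\lambda^{j-i}$ for all $j\ge i$, with some $c>0$ and $0<\lambda<1$. On such a domain, the equations

$$\dot\Pi=A_c\Pi-\Pi S+B_cL_c,\qquad \Pi^+J=A_d\Pi+B_dL_d\tag{3}$$

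give $\Pi_j=\Phi(j,j-1)\Pi_{j-1}\Lambda(j-1,j)+\Gamma_j$, where $\Gamma_j$ is a continuous function of $\delta_{j-1}$. The steady-state solution is

$$\hat\Pi_j=\sum_{i\le j}\Phi(j,i)\Gamma_i\Lambda(i,j),\tag{4}$$

and $C\hat\Pi$ is the *moment* on $\mathcal H$ [1].

We use three immediate facts. The matrix $\hat\Pi_j$ depends only on the gaps before $t_j$. For any fixed matrix $X$, the solution of (3) with $\Pi_i=X$ converges pointwise to $\hat\Pi$ as $i\to-\infty$. Inserting finitely many gaps preserves admissibility.

### 2.2. Problem Formulation

Fix $h>0$. A domain is *clocked* if $\delta_j=k_jh$ with positive integers $k_j$. Its *factors* are the words $k_i\cdots k_{j-1}$, $i\le j$. We define $g_j(D,E)$, for $j\in\mathbb Z$, by $g_0=I$ and $g_{j+1}=DE^{k_j}g_j$.

**Definition 1.** A clocked domain $\mathcal H$ on which (2) is bounded is *determining* if any two systems that are exponentially stable and have the same moment on $\mathcal H$ also have the same moment on every clocked domain admissible for both.

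**Definition 2.** Let $h<\underline\delta$. An *$h$-rounding* of a domain has jump times $hm_j$, where the integers $m_j$ satisfy $m_j\le t_j/h+\theta\le m_j+1$ for some fixed $\theta\in\mathbb R$.

This includes rounding down, up, or to the nearest tick.

**Problem 1 (Characterisation).** Decide which clocked domains are determining.

**Problem 2 (Rounding).** Decide when the roundings of a given domain are determining.

**Problem 3 (Horizon).** For rounded periodic jumps, find on how many flow intervals two moments must be compared.

Two systems have the same moment exactly when their error system, which subtracts their outputs, has zero moment. Hence we study the vanishing of the moment of (1).

## 3. Determining Domains for the Direct Interconnection

In this section we solve Problem 1, starting with an algebraic test. Define

$$\mathcal A=\begin{bmatrix}A_c&B_cL_c\\0&S\end{bmatrix},\quad D=\begin{bmatrix}A_d&B_dL_d\\0&J\end{bmatrix},\quad E=e^{\mathcal Ah},\quad Z_j=\begin{bmatrix}\hat\Pi_j\\I\end{bmatrix},$$

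and let $\mathcal O$ be the observability matrix of $(\mathcal A,[C\ \ 0])$. For any solution of (3), the pair $(\Pi\omega,\omega)$ is a trajectory of (1)–(2). Thus the graph of $\Pi$ is transported by $e^{\mathcal At}$ during flows and by $D$ at jumps. On a clocked domain this gives $\operatorname{im}Z_j=g_j(D,E)\operatorname{im}Z_0$. The moment vanishes on the $j$-th flow interval if and only if $\mathcal OZ_j=0$.

We say that there is *no aliasing* if no two eigenvalues of $\mathcal A$ differ by a non-zero integer multiple of $2\pi\mathrm i/h$.

**Lemma 1.** *Let $\mathcal H$ be clocked and admissible. Let $\mathcal V$ be the smallest subspace that contains $\operatorname{im}Z_0$ and is invariant under $D$ and $E$. The following are equivalent.*

*(i) The moment vanishes on every admissible clocked domain.*

*(ii) The moment vanishes on every domain obtained from $\mathcal H$ by inserting a word before $k_0$.*

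*(iii) $\mathcal O\mathcal V=0$.*

*If there is no aliasing, these conditions imply that the moment vanishes on every admissible domain.*

*Proof.* Clearly (i) implies (ii). An insertion leaves $Z_0$ unchanged, so (ii) gives $\mathcal Ow(D,E)Z_0=0$ for every word $w$. The span of the columns of all $w(D,E)Z_0$ is invariant under the invertible matrices $DE$ and $DE^2$, hence under their inverses, and hence under $E$ and $D$. This proves (iii).

Assume (iii). On any admissible clocked domain, solve (3) with $\Pi_i$ equal to the matrix $\hat\Pi_0$ of $\mathcal H$. The graph of $\Pi_j$ lies in $\mathcal V$ for all $j\ge i$. Letting $i\to-\infty$ proves (i).

Without aliasing, a branch of the logarithm can be chosen near each eigenvalue of $E$ so that $\mathcal Ah=\log E$. Then $\mathcal A$ is a polynomial in $E$, so $\mathcal V$ is invariant under every $e^{\mathcal At}$. The preceding argument now applies to arbitrary gaps. ∎

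**Definition 3.** A *constraint* consists of a finite set $\Omega$, a permutation $\tau$ of $\Omega$, and an injective map $\rho$ from a **proper** subset of $\Omega$ into $\Omega$, such that the undirected graph of all transitions is connected. A *run* on a word or a clocked domain is a sequence of states with $s_{j+1}=\rho\tau^{k_j}s_j$. A clocked domain is *constrained* if it has a bi-infinite run in some constraint.

A constraint is thus a reversible automaton which applies $\tau$ at ticks and $\rho$ at jumps, and which forbids a jump in some state.

**Lemma 2.** *Let $\mathcal H$ be unconstrained, let $D,E$ be any invertible real matrices, and let $c$ be a row and $b$ a column. If $c\,g_j(D,E)\,b=0$ for all $j\in\mathbb Z$, then $cgb=0$ for all $g\in\langle D,E\rangle$.*

*Proof.* Suppose $cgb\ne0$. Consider the subring of $\mathbb R$ generated by $(cgb)^{-1}$ and the entries of $D^{\pm1},E^{\pm1},b,c$. It is finitely generated, so its quotient by a maximal ideal is a finite field. Denote reduction by a bar. Since $cgb$ is a unit, its reduction is non-zero. Therefore $\bar g\ne\bar g_j$ for all $j$.

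Let $\Omega$ be the finite group $\langle\bar D,\bar E\rangle$, and let $\rho$ and $\tau$ be left multiplication by $\bar D$ and $\bar E$. Delete the $\rho$-transition entering $\bar g$. This transition lay on a cycle, so the graph remains connected. The result is a constraint with the run $(\bar g_j)$, a contradiction. ∎

For the converse we turn permutations into stable systems. A *detector* consists of permutations $\rho,\tau$ of a finite set $\Omega$, a state $s_*$, and a set $F=\tau F$ that meets the orbit $\langle\rho,\tau\rangle s_*$. A word $w$ is *silent* if $w(\rho,\tau)s_*\notin F$.

**Lemma 3.** *Consider a detector and a clocked domain $\mathcal H$ on which (2) is bounded. In each case below there is a system which is exponentially stable on every domain, violates the conditions of Lemma 1, and has the stated properties.*

*(a) If all factors of $\mathcal H$ are silent, the system has order $2|\Omega|+1$. On $\mathcal H$, its moment and its zero-state response to every input vanish.*

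*(b) If all factors of length at most $\ell$ are silent, the system has order $(\nu+2)|\Omega|+1$. Its moment vanishes on the flow intervals $0,\dots,\ell$ of $\mathcal H$.*

*Proof.* Let $P_\rho,P_\tau$ be the permutation matrices, $b$ the indicator column of $s_*$, and $c$ the indicator row of $F$. Choose a skew-Hermitian $W$ with $e^{Wh}=P_\tau$ that vanishes on the fixed space of $P_\tau$. Then $cW=0$.

Choose a row $\eta$ with $\eta L_d\ne0$. Let $\Delta=\operatorname{diag}(\kappa_1,\dots,\kappa_M)$ have distinct positive entries such that no $e^{-\kappa_ih}$ is an eigenvalue of $e^{Sh}$. Consider

$$\begin{aligned}\dot\xi&=W\xi,&\xi^+&=\tfrac12P_\rho\xi+b\gamma z,\\ \dot z&=-\Delta z,&z^+&=\mu z+\mathbf 1\eta u_d,\qquad y=\operatorname{Re}c\xi.\end{aligned}\tag{5}$$

Here $\xi\in\mathbb C^{|\Omega|}$ counts as $2|\Omega|$ real states, $z\in\mathbb R^M$, $\mathbf 1$ is a column of ones, $0<\mu\le1/2$, and $\gamma$ is a real row of norm $1/4$. The free flow does not increase the norm, and the jump matrix is invertible with norm at most $3/4$. Hence (5) is exponentially stable on every domain.

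By (4), the row of $\hat\Pi_0$ corresponding to $z_i$ equals $\eta L_dJ^{-1}+O(\mu)$ and does not depend on $\gamma$. Fix $\mu$ so small that all these rows are non-zero.

We show that $\mathcal O\mathcal V\ne0$ for every choice of $\gamma$. The matrix $E$ is block diagonal and $e^{-\kappa_ih}$ is a simple eigenvalue, so the projection onto the coordinate $z_i$ is a polynomial in $E$. Applying it to $Z_0$ shows that the corresponding unit vector $\epsilon_i$ lies in $\mathcal V$. In the coordinates $(\xi,z,\omega)$ we have $(D-\mu I)\epsilon_i=\gamma_i(b,0,0)$. Some $\gamma_i$ is non-zero, so $(b,0,0)\in\mathcal V$. On vectors of this form, $D$ and $E$ act as $P_\rho/2$ and $P_\tau$. Thus $\mathcal V$ contains the indicator of a state of $F$, whose output is non-zero.

Finally, $y$ is constant during flows. For any input and $j\ge i_0$,

$$\xi_j=2^{i_0-j}P_{i_0,j}\xi_{i_0}+\sum_{i=i_0+1}^{j}2^{i-j}P_{i,j}\,b\,\gamma z(t_i,i-1),\tag{6}$$

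where $P_{i,j}=w(P_\rho,P_\tau)$ for $w=k_i\cdots k_{j-1}$. If this factor is silent, then $cP_{i,j}b=0$.

In case (a), take $M=1$. By (6), the output from a zero initial state vanishes, and letting $i_0\to-\infty$ shows that the moment vanishes.

In case (b), equation (6) shows that the $\xi$-block of $\hat\Pi_0$ is a real $|\Omega|\times\nu$ matrix depending linearly on $\gamma$. Take $M=\nu|\Omega|+1$ and choose $\gamma$ to make this block zero. Then apply (6) with $i_0=0$. ∎

**Theorem 1.** *A clocked domain on which (2) is bounded is determining if and only if it is unconstrained. In that case, if the error system has no aliasing, matching transfers to every admissible domain, clocked or not.*

*Proof.* Suppose $\mathcal H$ is unconstrained and the moment vanishes on it. Lemma 2, applied to the rows of $\mathcal O$ and the columns of $Z_0$, gives $\mathcal O\mathcal V=0$. Lemma 1 then gives both transfer statements.

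Conversely, let $\mathcal H$ have a run in a constraint $(\Omega_0,\rho,\tau)$. At a state where $\rho$ is undefined, attach a $\rho$-chain of $|\Omega_0|^2$ new states, all fixed by $\tau$. Extend $\rho$ to a permutation of the enlarged set $\Omega_1$. By connectedness, $G=\langle\rho,\tau\rangle$ is transitive on $\Omega_1$. The average of $|g\Omega_0\cap\Omega_0|$ over $g\in G$ is therefore $|\Omega_0|^2/|\Omega_1|<1$. Hence

$$F=\{g\in G:\ g\Omega_0\cap\Omega_0=\emptyset\}$$

is non-empty. Also $\tau F=F$, because $\tau\Omega_0=\Omega_0$. The left action of $G$ on itself, with $s_*$ the identity, is thus a detector. Every factor of $\mathcal H$ maps some state of $\Omega_0$ into $\Omega_0$, so it is silent. By Lemma 3(a), $\mathcal H$ is not determining. ∎

The criterion does not involve the generator. When it fails, some error system is invisible on $\mathcal H$ to every input, although its moment becomes non-zero after finitely many gaps are inserted.

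**Remark 1.** Periodic clocked domains are constrained. For each gap $k_j$ in a period, take a $\tau$-cycle of $k_j+1$ states, and let $\rho$ send its last state to the first state of the next cycle. Aperiodic domains can be constrained too. The constraint

$$\tau=(1\,2\,3)(4\,5\,6),\qquad \rho:\ 2\mapsto4,\ \ 3\mapsto5,\ \ 6\mapsto1$$

has a run on every concatenation of the gap pairs $(h,2h)$ and $(2h,h)$. This includes the Thue–Morse sequence and random concatenations.

**Remark 2.** Invertibility of $A_d$ is essential. With $u_c=u_d=1$, consider $\dot z_1=u_c$, $\dot z_2=z_1$, $\dot y=0$, with jumps $z^+=0$ and $y^+=2z_2-(a+b)z_1+ab\,u_d$. Its steady-state output after the gap $\delta_j$ is $(\delta_j-a)(\delta_j-b)$. This vanishes on every domain with gaps in $\{a,b\}$, and on no other.

## 4. Rounding an Arbitrary Time Domain

In this section we solve Problem 2. Let $\mathcal X=[\underline\delta,\bar\delta]^{\mathbb Z}$ carry the product topology and the left shift $\sigma$. The gaps and the phase of the clock evolve under

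$$\Theta_h(x,\vartheta)=(\sigma x,\ \vartheta+x_0/h),\qquad (x,\vartheta)\in\mathcal X\times\mathbb T.$$

The following fact is standard, compare [12]. We include a proof for completeness.

**Lemma 4.** *If $X\subset\mathcal X$ is minimal for $\sigma$, then $X\times\mathbb T$ is minimal for $\Theta_h$ for all but countably many $h$.*

*Proof.* Let $Y$ be a proper minimal subset of $X\times\mathbb T$. It projects onto $X$. Translations of $\vartheta$ commute with $\Theta_h$, so each translate of $Y$ equals $Y$ or is disjoint from it. The fibres of $Y$ are therefore cosets of one proper closed subgroup of $\mathbb T$, of finite order $r$.

Setting $f(x)=r\vartheta$ for $(x,\vartheta)\in Y$ defines a map $X\to\mathbb T$. It is continuous because its graph is closed, and it satisfies $f(\sigma x)=f(x)+\zeta x_0$ with $\zeta=r/h$.

It suffices to show that only countably many real $\zeta$ admit such a map $f_\zeta$. Normalise $f_\zeta(x^*)=0$ at a fixed $x^*\in X$. If $0<|\zeta-\zeta'|\le1/(2\bar\delta)$, the sequence $(\zeta-\zeta')(x_0^*+\dots+x^*_{j-1})$ diverges in steps of size at most $1/2$. One of its terms is therefore at distance at least $1/4$ from $\mathbb Z$. Thus $f_\zeta$ and $f_{\zeta'}$ are at uniform distance at least $1/4$. Since $C(X,\mathbb T)$ is separable, each interval of length $1/(2\bar\delta)$ contains only countably many such $\zeta$. ∎

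**Theorem 2.** *Let $\mathcal H$ be any domain satisfying Assumption 1. For all but countably many $h\in(0,\underline\delta)$, every $h$-rounding of $\mathcal H$ is unconstrained. It is therefore determining for every generator that is bounded on it. If $\delta_j\equiv T$, the exceptional $h$ are exactly those with $T/h$ rational.*

*Proof.* Choose a minimal subset $X$ of the orbit closure of the gap sequence $\delta$. Fix $x\in X$, and let $\bar t_j$, with $\bar t_0=0$, be the jump times with gaps $x$. Exclude the values of $h$ that are exceptional in Lemma 4. Exclude also the countably many $h$ for which the points $\vartheta_j=-\bar t_j/h\in\mathbb T$ are not all distinct.

Call $\vartheta$ *regular* if it differs from every $\vartheta_j$, and set

$$k_j(\vartheta)=\lfloor\bar t_{j+1}/h+\vartheta\rfloor-\lfloor\bar t_j/h+\vartheta\rfloor.$$

Let $\mathcal L$ be the set of factors of these sequences, over all regular $\vartheta$.

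We first locate these words. A word $w\in\mathcal L$ is defined by finitely many strict inequalities. It is therefore produced by all points of an open subset of $\mathcal X\times\mathbb T$ that meets $X\times\mathbb T$. By minimality and compactness, orbits in $X\times\mathbb T$ visit this open set with uniformly bounded gaps. Hence $w$ occurs in every sufficiently long word of $\mathcal L$. Moreover, the orbit closure of $(\delta,\theta+t_0/h)$ projects onto that of $\delta$. It thus meets $X\times\mathbb T$, and so contains it. Hence $w$ occurs in every $h$-rounding of $\mathcal H$.

Suppose now that a rounding has a run in a constraint $(\Omega,\rho,\tau)$. Then every word of $\mathcal L$ has a run. A run is determined by any one of its states, so restricting runs to a subword is injective. Choose a word of $\mathcal L$ with the fewest runs. It occurs in all words of $\mathcal L$ of length at least some $\ell\ge1$. All these words therefore have the same number of runs, and restriction between them is bijective.

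For regular $\vartheta$, let $U_j(\vartheta)\ne\emptyset$ be the set of states at index $j$ of the runs on $k_{j-\ell}(\vartheta)\cdots k_{j+\ell-1}(\vartheta)$. By bijectivity, this set is determined by the left half of the word alone, and also by the right half alone. As $\vartheta$ varies, the left half changes only at $\vartheta_{j-\ell},\dots,\vartheta_j$, and the right half only at $\vartheta_j,\dots,\vartheta_{j+\ell}$. These points are distinct, so $U_j(\vartheta)$ can change only at $\vartheta_j$. A circle with one point removed is connected. Hence $U_j(\vartheta)=U_j$ does not depend on $\vartheta$.

Runs on the word extended by one letter give

$$U_{j+1}=\rho\tau^{k_j(\vartheta)}U_j$$

for every regular $\vartheta$, with all the transitions involved defined. Since $\vartheta_j\ne\vartheta_{j+1}$, the integer $k_j(\vartheta)$ takes two consecutive values. Injectivity yields $\tau U_j=U_j$, and then $\rho U_j=U_{j+1}$.

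Both $\tau$ and $\rho$ thus map $U=\bigcup_jU_j$ onto itself. No transition leaves $U$ and, by injectivity, none enters it. Connectedness gives $U=\Omega$, so $\rho$ is defined everywhere. This contradicts Definition 3.

If $\delta_j\equiv T$, then $X$ is a point and $\Theta_h$ is the rotation by $T/h$. No $h$ with $T/h$ irrational is excluded. For rational $T/h$, rounding down gives a periodic domain, which is constrained by Remark 1. ∎

## 5. Determining Domains for the Swapped Interconnection

In this section the output of (1) drives the filter $\dot\varpi=Q_c\varpi+R_cy$, $\varpi^+=Q_d\varpi+R_dy$, with $Q_d$ invertible. We now call a domain admissible if (1) is exponentially stable on it and the inverse of the fundamental matrix of the filter is bounded. The swapped moment of [1] is $(\hat\Upsilon B_c,\hat\Upsilon^+B_d)$, where $\hat\Upsilon$ is the steady-state solution of

$$\dot\Upsilon=Q_c\Upsilon-\Upsilon A_c-R_cC,\qquad \Upsilon^+A_d=Q_d\Upsilon-R_dC.\tag{7}$$

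As for (4), $\hat\Upsilon$ is the limit, as $i\to+\infty$, of the solutions with any fixed terminal value $\Upsilon_i$.

**Theorem 3.** *Two systems with the same swapped moment on an admissible unconstrained domain have the same swapped moment on every clocked domain admissible for both.*

*Proof.* For the error system, set

$$Y=[\Upsilon\ \ I],\qquad \tilde{\mathcal A}=\begin{bmatrix}A_c&0\\R_cC&Q_c\end{bmatrix},\qquad \tilde D=\begin{bmatrix}A_d&0\\R_dC&Q_d\end{bmatrix}.$$

Equations (7) read $\dot Y+Y\tilde{\mathcal A}=Q_cY$ and $Y^+\tilde D=Q_dY$. Thus $\operatorname{im}Y^\top$ is transported by $\tilde D^{-\top}$ at jumps and by $e^{-\tilde{\mathcal A}^\top t}$ during flows.

The moment vanishes exactly when every $\hat Y_j$ annihilates $[B_d^\top\ 0]^\top$ and all the matrices $e^{-\tilde{\mathcal A}t}[B_c^\top\ 0]^\top$. This is a condition $\tilde{\mathcal O}\hat Y_j^\top=0$ with a constant matrix $\tilde{\mathcal O}$. By Lemma 2, $\ker\tilde{\mathcal O}$ contains the subspace generated from $\operatorname{im}\hat Y_0^\top$ by the group $\langle\tilde D^{-\top},e^{-\tilde{\mathcal A}^\top h}\rangle$.

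On another admissible clocked domain, solve (7) backwards with $\Upsilon_i$ equal to the original $\hat\Upsilon_0$. Then $\operatorname{im}Y_j^\top$ lies in this subspace for all $j\le i$. Letting $i\to+\infty$ concludes the proof. ∎

The roundings in Theorem 2 therefore also transfer two-sided matching, between domains admissible for both interconnections.

## 6. The Case of Rounded Periodic Jumps

In this section we solve Problem 3. Let $\beta=T/h>1$ be non-integer, let $\theta\in\mathbb R$, and let $\mathcal H_\beta$ be the clocked domain with

$$k_j=\lfloor(j+1)\beta+\theta\rfloor-\lfloor j\beta+\theta\rfloor.$$

Write $\beta=[a_0;a_1,a_2,\dots]$, with denominators $q_0=1$, $q_1=a_1$ and $q_i=a_iq_{i-1}+q_{i-2}$. A rational $\beta=[a_0;a_1,\dots,a_K]$, written with $a_K\ge2$, has *length* $K$.

**Lemma 5.** *Let $D,E$ be invertible real $N\times N$ matrices. Let $\beta$ be irrational, or rational of length greater than $6N$. If $c\,g_j(D,E)\,b=0$ for $q_{6N}$ consecutive indices of $\mathcal H_\beta$, then $cgb=0$ for all $g\in\langle D,E\rangle$.*

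*Proof.* Assume $c\ne0$. By changing $\theta$, and replacing $b$ by a point of its orbit, we may start the indices at zero. A rational $\beta$ can be increased slightly to an irrational number without changing $a_0,\dots,a_{6N}$ or $k_0,\dots,k_{q_{6N}}$. We may therefore take $\beta$ irrational.

Let $r_\ell(\theta)$ be the rank of the rows $cg_0,\dots,cg_\ell$. Both $r_\ell$ and $r_{\ell-1}$ are constant on the half-open arcs into which $0,-\beta,\dots,-\ell\beta$ divide $\mathbb T$. The classical best approximation estimate [16] states that

$$\operatorname{dist}(m\beta,\mathbb Z)>\frac1{q_i+q_{i-1}}\qquad\text{for }1\le m<q_i.$$

For $\ell<q_i$, each arc is therefore longer than $1/(q_i+q_{i-1})$.

Suppose that $r_\ell\not\equiv r_{\ell-1}$ for every $1\le\ell<q_{6N}$. Each difference $r_\ell-r_{\ell-1}$ is non-negative and equals one on some arc. Integrating over $\theta$ and summing over $\ell$ gives

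$$N-1\ \ge\ \sum_{i=1}^{6N}\frac{q_i-q_{i-1}}{q_i+q_{i-1}}.\tag{8}$$

If $x=q_i/q_{i-1}$, then $q_{i+1}/q_i\ge1+1/x$. Two successive terms of (8) thus sum to at least

$$\frac{x-1}{x+1}+\frac1{2x+1}\ \ge\ \frac13,$$

since this expression increases for $x\ge1$. The right-hand side of (8) is then at least $N$, a contradiction.

Hence $r_\ell\equiv r_{\ell-1}$ for some $1\le\ell<q_{6N}$. Since $g_1$ is invertible, the rows $cg_1,\dots,cg_\ell$ have rank $r_{\ell-1}(\theta+\beta)$, which is at most $r_\ell(\theta)$. These two right-continuous step functions have the same integral, so they are equal.

Shifting $\theta$, we conclude that among any $\ell+1$ consecutive rows $cg_j$, both the first and the last lie in the span of the remaining ones. The zeros of $cg_jb$ therefore propagate to all $j\in\mathbb Z$. Theorem 2 and Lemma 2 finish the proof. ∎

For the lower bound we need a detector whose size depends on the number of partial quotients and not on their values.

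**Lemma 6.** *Let $K\ge1$. If $\beta$ is irrational, there is a detector with $16K+96$ states for which all factors of $\mathcal H_\beta$ of length at most $q_K$ are silent. If $\beta$ is rational of length $K$, there is a detector of the same size for which all factors are silent.*

*Proof.* Write $0$ and $1$ for the letters $a_0$ and $a_0+1$, and define the standard words

$$w_{-1}=1,\quad w_0=0,\quad w_1=w_0^{a_1-1}w_{-1},\quad w_i=w_{i-1}^{a_i}w_{i-2}\quad(i\ge2).$$

We use the following facts [17, Chapter 2]. For $i\ge0$, $w_i$ has length $q_i$. For irrational $\beta$, $\mathcal H_\beta$ has the same factors as $\lim w_i$, which is a concatenation of copies of $w_K$ and $w_{K+1}$. For rational $\beta$ of length $K$, $\mathcal H_\beta$ is a periodic repetition of $w_K$.

Identify $\mathbb R^4$ with the quaternions. A *quarter turn* with centre $o$ is a map $x\mapsto e(x-o)+o$, with multiplier $e\in\{\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. It is an isometry of order four and moves $x$ by the distance $\sqrt2|x-o|$. Call two quarter turns *adjacent* if their multipliers anticommute and their centres are at distance one.

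We claim that if $\phi$ and $\psi$ are adjacent, then $\phi\psi$ is a quarter turn adjacent to both. Let their multipliers be $e$ and $f$, and translate so that their centres are $0$ and $o$. The multiplier $ef$ is of the required form and anticommutes with $e$ and $f$. The centre $o'$ of $\phi\psi$ satisfies $(1-ef)o'=e(1-f)o$, so $|o'|=1$. Since $\phi(\psi o')=o'$,

$$\sqrt2\,|o'-o|=|o'-\psi o'|=\sqrt2\,|\psi o'|=\sqrt2\,|o'|.$$

Thus $|o'-o|=1$, which proves the claim.

Set $\phi_0(x)=\mathbf ix$ and $\phi_1(x)=\mathbf j(x-1)+1$, which are adjacent. For a binary word $w$, let $\phi_w$ apply these maps in the order of its letters. By the claim and induction, $\phi_{w_i}$ and $\phi_{w_{i-1}}$ are adjacent. Their centres therefore satisfy $|o_i-o_{i-1}|=1$.

Let $d_i$ be the maximum of $|\phi_vo_i|$ over the prefixes $v$ of $w_i$, so that $d_{-1}=1$ and $d_0=0$. For $i\ge1$, such a prefix is a power of $w_{i-1}$ followed by a prefix $v'$ of $w_{i-1}$ or $w_{i-2}$. The power fixes $o_{i-1}$, so

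$$|\phi_vo_i|\le1+|\phi_{v'}o_{i-1}|\le1+\max(d_{i-1},\,d_{i-2}+1).$$

It follows that $d_i\le i+2$.

Let $w$ be one of the factors in the statement. In the irrational case it lies in a concatenation of two words from $\{w_K,w_{K+1}\}$. In the rational case it lies in a power of $w_K$. Let $o$ be the centre associated with the first block. In both cases, every prefix $v$ of the concatenation satisfies $|\phi_vo|\le K+4$. Choosing $v$ such that $vw$ is also a prefix gives

$$|\phi_w0|\le|\phi_vo|+|\phi_{vw}o|\le R:=2K+8.\tag{9}$$

The maps $\phi_0$ and $\phi_1$ are signed coordinate permutations followed by integer translations. They therefore permute the set $\Omega$ of coordinate hyperplanes $\{x_i=a\}$ of $(\mathbb Z/(2R+8)\mathbb Z)^4$. This set has $4(2R+8)=16K+96$ elements. Define the *height* of such a hyperplane as the distance from $a$ to zero modulo $2R+8$.

Put $\tau=\phi_0^{-1}\phi_1$ and $\rho=\phi_0\tau^{-a_0}$, so that $\rho\tau^{a_0}=\phi_0$ and $\rho\tau^{a_0+1}=\phi_1$. Let $s_*=\{\operatorname{Re}x=0\}$, and let $F$ be the $\tau$-orbit of $\{\operatorname{Re}x=R+4\}$. Since $\phi_1^2\phi_0^2$ is translation by $2$ and $R$ is even, $F$ meets the orbit of $s_*$. We thus have a detector.

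The map $\tau(x)=-\mathbf kx+\mathbf k-\mathbf i$ has order four and changes heights by at most one. All heights in $F$ therefore exceed $R$. On the other hand, $\phi_ws_*$ contains $\phi_w0$, so its height is at most $R$ by (9). Hence $w$ is silent. ∎

**Theorem 4.** *Suppose that the generator (2) is bounded on $\mathcal H_\beta$.*

*(i) Consider two systems that are exponentially stable on $\mathcal H_\beta$, and let $N$ be the sum of their orders and $\nu$. Let $\beta$ be irrational, or rational of length greater than $6N$. If their moments agree on $q_{6N}$ consecutive flow intervals, then they agree on every admissible clocked domain. Without aliasing, they agree on every admissible domain.*

*(ii) If $\beta$ is irrational, then for every $K\ge1$ there is an exponentially stable system of order $(\nu+2)(16K+96)+1$ whose moment vanishes on $q_K$ consecutive flow intervals, but not on all of $\mathcal H_\beta$.*

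*(iii) If $\beta$ is rational of length $K$, there is an exponentially stable system of order $32K+193$ whose moment vanishes on $\mathcal H_\beta$, but not on every admissible clocked domain.*

*Proof.* For (i), apply Lemma 5 to the rows of $\mathcal O$ and the columns of $Z_0$ of the error system, and then apply Lemma 1. For (ii), combine Lemma 6 with Lemma 3(b). The resulting moment cannot vanish on all of $\mathcal H_\beta$, because this domain is determining by Theorem 2. For (iii), combine Lemma 6 with Lemma 3(a). ∎

**Remark 3.** For every irrational $\beta$ and large $N$, the shortest sufficient horizon lies between $q_{\lfloor cN\rfloor}$ and $q_{6N}$, with $c>0$ depending only on $\nu$. For bounded partial quotients it is exponential in $N$. For rational $\beta$, the order that can be certified is governed by the length of the continued fraction. For instance, $\beta=1+1/q$ gives a pattern with a period of $q$ jumps, yet a system of order $225$ is invisible to it however large $q$ is.

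## 7. An example

The example of [1] uses the scalar generator $S=2$, $J=0.01$, which jumps when $\omega$ reaches the threshold

$$\chi(t)=3+\sin(\sqrt3\,t/2)+0.8\,\nabla(\sqrt5(t-1)).$$

Here $\nabla$ is a triangular wave with amplitude one and slopes $\pm2/\pi$. Since $\omega(t,j)=\omega_0e^{2t}100^{-j}$, with $\omega_0>0$, the jump times solve

$$2t_{j+1}-\ln\chi(t_{j+1})=j\ln100-\ln\omega_0.$$

From $\chi\ge1.2$ and $|\dot\chi|<2.01$, the function $2t-\ln\chi(t)$ has slope between $0.3$ and $3.7$. Hence Assumption 1 holds, with $\underline\delta>1$.

Suppose that the threshold is tested only at multiples of $h<1$. Because $\omega$ depends only on $t$ and $j$, the jumps then occur at $h\lceil t_j/h\rceil$. This is an $h$-rounding, and the generator remains bounded on it. By Theorem 2, for each $\omega_0$, this domain is determining for all but countably many $h$.

If the threshold is constant, exact detection gives jumps of period $\ln10$. Clocked detection with any rational $h<1$ gives a determining domain, since $\ln10$ is irrational. This domain uses only two different gaps.

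## 8. Conclusion

In this paper we have characterised the clocked time domains from which moment matching transfers to all admissible domains of the same clock, for stable systems with constant coefficients and invertible jumps. We have shown that rounding any domain with dwell-time bounds produces such a domain, apart from countably many clock periods below the minimum dwell time. For periodic nominal jumps and a fixed generator order, we have determined the continued fraction index of the required horizon up to a constant factor. The results concern exact matching. Error bounds for approximate matching, and a characterisation for domains that are not clocked, are left open.

## References

1. Z. Niu, G. Scarciotti and A. Astolfi, Interconnection-based model reduction for linear hybrid systems, arXiv:2601.16149 (2026).
2. R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems*, Princeton University Press, 2012.
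3. A. Astolfi, Model reduction by moment matching for linear and nonlinear systems, *IEEE Trans. Automat. Control* 55 (2010).
4. S. Galeani and M. Sassano, Model reduction by moment matching at discontinuous signals via hybrid output regulation, *European Control Conference*, 2015.
5. G. Scarciotti and A. Astolfi, Model reduction for hybrid systems with state-dependent jumps, *IFAC Symposium on Nonlinear Control Systems*, 2016.
6. M. Petreczky and L. Bako, On the notion of persistence of excitation for linear switched systems, arXiv:1103.1349.
7. H. J. Sussmann, Single-input observability of continuous-time systems, *Math. Systems Theory* 12 (1979).
8. N. Boullé, D. Halikias, S. E. Otto and A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832 (2026).
9. V. Berthé, H. Goulet-Ouellet, C.-F. Nyberg-Brodda, D. Perrin and K. Petersen, Density of group languages in shift spaces, arXiv:2403.17892.
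10. A. I. Mal'cev, On isomorphic matrix representations of infinite groups, *Mat. Sbornik* 8 (1940).
11. J. R. Stallings, Topology of finite graphs, *Invent. Math.* 71 (1983).
12. H. Furstenberg, Strict ergodicity and transformation of the torus, *Amer. J. Math.* 83 (1961).
13. M. Boshernitzan, A condition for minimal interval exchange maps to be uniquely ergodic, *Duke Math. J.* 52 (1985).
14. K. Bou-Rabee and W. P. Hooper, The extrinsic primitive torsion problem, arXiv:1708.02093.
15. F. Herrlich and G. Schmithüsen, An extraordinary origami curve, *Math. Nachr.* 281 (2008).
16. A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.
17. M. Lothaire, *Algebraic Combinatorics on Words*, Cambridge University Press, 2002.
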